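# Sampled Tikhonov Regularization for Nonlinear Inverse Problems: One Epoch of Independent Blocks Suffices under a Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled Tikhonov method (`sTik`) of Slagel, Chung, Chung, Kozak and Tenorio reads a linear inverse problem block by block and returns the Tikhonov solution after one epoch. We prove a counterpart for nonlinear ill-posed problems, in which each block is linearized only once. We assume independent, identically distributed blocks with centered noise, uniformly smoothing Jacobians, and a tangential cone condition at the true solution. The cone condition is needed only in mean square over the blocks, with any constant $\eta<1$.

We first give a nonasymptotic, dimension-free error bound. For mildly ill-posed problems with a two-sided smoothing bound and source conditions of order $\nu\le1/2$, it yields the minimax rate. With a bounded constraint set and sub-Gaussian noise, a sampled parameter rule attains this rate without knowing $\nu$ or the degree of ill-posedness. Under further regularity, with Gaussian noise and a consistent a priori parameter that does not oversmooth, one epoch reproduces the global minimizer of the nonconvex Tikhonov functional up to a vanishing fraction of its error. Finally, we give a problem on which the extended Kalman filter is slower by a power of the number of blocks, however its fixed parameter is chosen.

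## 1. Introduction

In many large inverse problems the dominant cost is evaluating the forward model and its derivative. Gauss–Newton methods pay this cost for the entire data set at every iteration, and they cannot be used if the data must be discarded on arrival.

For linear models, Slagel et al. [22] avoid this with the iteration
$$x_k=x_{k-1}-B_k\big(A_k^\top(A_kx_{k-1}-b_k)+\Lambda_kL^\top Lx_{k-1}\big),\qquad B_k^{-1}=\sum_{i\le k}\big(A_i^\top A_i+\Lambda_iL^\top L\big).$$
It reaches a Tikhonov solution in one epoch, and the increments $\Lambda_k$ allow the parameter to change along the way. They leave nonlinear problems, with adaptive parameter selection, as an open direction.

The natural extension replaces $A_k$ by the Jacobian of block $k$ at $x_{k-1}$. The difficulty is that early blocks are linearized far from the solution and never revisited. Their errors stay in the normal equations, where ill-posedness can amplify them.

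Existing theory mostly concerns methods that return to the model or the data.

- For nonlinear problems with random noise, convergence rates are known for the global Tikhonov minimizer [18, 19] and for the iteratively regularized Gauss–Newton method [3]. The sequential variant in [8] linearizes the full operator at each step.
- Newton–Kaczmarz methods [6], stochastic gradient methods [14] and stochastic Landweber–Kaczmarz methods [20] repeatedly visit a fixed system.
- The closest statistical result that we know is [1]. It obtains optimal rates for gradient and minibatch gradient methods under local structural conditions on the derivative, with a priori parameters.

To our knowledge, no method for nonlinear ill-posed problems has been shown to reproduce the Tikhonov solution, or to adapt to unknown smoothness, with one linearization per block.

**Problem Formulation.** Let $X$ be a real separable Hilbert space, and let $\mathcal D\subset X$ be closed and convex and contain the unknown $x^\dagger$. A matrix $L$ can be absorbed into the norm of $X$, and a prior guess into the origin. We observe $M$ blocks
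$$b_k=F_{\xi_k}(x^\dagger)+\epsilon_k\in\mathbb R^\ell,\qquad k=1,\dots,M.$$
The known index $\xi_k$ describes the experiment, for example a sensor position. The pairs $(\xi_k,\epsilon_k)$ are i.i.d., with $\mathbb E[\epsilon_k\mid\xi_k]=0$ and $\mathbb E[\epsilon_k\epsilon_k^\top\mid\xi_k]\preceq\sigma^2I$. One epoch reads each block once.

The method uses linear operators $J_\xi(x):X\to\mathbb R^\ell$. Usually $J_\xi=F_\xi'$, but approximate derivatives are allowed unless we say otherwise. Both $F$ and $J$ are jointly measurable. For functions of $\xi$ we write $\|f\|_{L^2}^2=\mathbb E\|f(\xi)\|^2$, and we assume that
$$D(x)=\|F(x)-F(x^\dagger)\|_{L^2}^2$$
is finite. The following conditions refer to all $x\in\mathcal D$ and $h\in X$.

- **(A1)** For some $0\le\eta<1$,
$$\|J(x)(x-x^\dagger)-(F(x)-F(x^\dagger))\|_{L^2}^2\le\eta^2D(x).$$
- **(A2)** $\|J_\xi(x)\|\le\kappa$ and $\|J(x)h\|_{L^2}^2\le\langle h,Gh\rangle$. Here $\kappa>0$, and $G\succeq0$ is a trace class operator with eigenvalues $g_1\ge g_2\ge\cdots$.
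- **(A3)** $\|J(x)h\|_{L^2}^2\ge c_0\langle h,Gh\rangle$ for some $c_0\in(0,1]$.

Condition (A1) is the tangential cone condition of [12], imposed only at $x^\dagger$ and not on individual blocks. Condition (A3) is used only where stated. We call the problem *mildly ill-posed* if $g_j\asymp j^{-\alpha}$ for some $\alpha>1$.

**Overview and Outline.** Section 2 defines the method, bounds its error, and compares it with the Tikhonov solution and the extended Kalman filter. Section 3 treats parameter selection. Section 4 verifies the assumptions in examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Iterative sampling methods for nonlinear Tikhonov regularization

Let $0<\lambda_0\le\lambda_1\le\cdots$, and let $x_0$ be the element of least norm in $\mathcal D$. When block $k$ arrives, we linearize it at $z_{k-1}=x_{k-1}$,
$$J_k=J_{\xi_k}(z_{k-1}),\qquad y_k=b_k-F_{\xi_k}(z_{k-1})+J_kz_{k-1}.\tag{1}$$
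The *nonlinear* `sTik` iterate is
$$x_k=\operatorname*{arg\,min}_{x\in\mathcal D}\Phi_k(x),\qquad \Phi_k(x)=\sum_{i\le k}\|J_ix-y_i\|^2+\lambda_k\|x\|^2.\tag{2}$$
Only $\sum_{i\le k}J_i^*y_i$ and
$$S_k=\lambda_kI+\sum_{i\le k}J_i^*J_i$$
have to be stored. If $\mathcal D=X$ and $\Lambda_k=\lambda_k-\lambda_{k-1}$, the normal equations give
$$x_k=x_{k-1}-S_k^{-1}\big(J_k^*(F_{\xi_k}(x_{k-1})-b_k)+\Lambda_kx_{k-1}\big).$$
This is the iteration of [22] with $J_k$ in place of $A_k$.

Given a parameter $\mu>0$ per block, we use the schedule
$$\lambda_k=\lambda_*+\lambda\min\Big\{1,\frac{k+1}M\Big\}^{2/3},\qquad \lambda=M\mu,\quad \lambda_*=\frac{16\kappa^2}\theta,\quad\theta=1-\eta^2.\tag{3}$$

### 2.1 The error after one epoch

We measure smoothness by a variational source condition in dual form, cf. [11]. Call $\psi:(0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing, $\psi(t)/t$ is nonincreasing, and
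$$\|x^\dagger\|^2-\|x\|^2\le\psi(t)+D(x)/t\qquad(x\in\mathcal D,\ t>0).\tag{4}$$
The constant function $\|x^\dagger\|^2$ is always admissible. The effect of the noise is measured by
$$\mathcal I(\mu)=\log\det(I+G/\mu).$$
We write $\|h\|_S^2=\langle h,Sh\rangle$.

**Theorem 2.1.** *Assume (A1) and (A2), and let $\psi$ be admissible. For all $M\ge1$ and $\mu>0$, the iterates (1)–(3) satisfy*
$$\mathbb E\|x_M-x^\dagger\|_{S_M}^2+\frac\theta4\sum_{k=1}^M\mathbb ED(x_{k-1})\le\frac6\theta\lambda\psi(\mu)+3\sigma^2\mathcal I(\mu)+\lambda_*\|x^\dagger\|^2.\tag{5}$$
*In particular,*
$$\mathbb E\|x_M-x^\dagger\|^2\le\frac6\theta\psi(\mu)+\frac{3\sigma^2\mathcal I(\mu)+\lambda_*\|x^\dagger\|^2}{M\mu}.$$

The stale linearizations thus cost only a factor of order $1/(1-\eta^2)$, and no smallness condition is placed on $\psi$.

The range $\eta<1$ cannot be enlarged. For $F(x)=x^2$ on $\mathcal D=[0,1]$ with $x^\dagger=1$, the inequality in (A1) holds with $\eta=1$, and every iterate equals $0$.

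To obtain rates, put $\psi_G(t)=t\langle x^\dagger,(G+tI)^{-1}x^\dagger\rangle$. With $e=x-x^\dagger$, completing the square gives
$$\|x^\dagger\|^2-\|x\|^2=-2\langle x^\dagger,e\rangle-\|e\|^2\le\psi_G(t)+\langle e,Ge\rangle/t.\tag{6}$$
Conditions (A1) and (A3) imply $D(x)\ge c_0\langle e,Ge\rangle/4$. Under these conditions, $\psi=4\psi_G/c_0$ is therefore admissible.

**Corollary 2.2.** *Let the problem be mildly ill-posed and satisfy (A2) and (A3). For $0<\nu\le1/2$ and $\varrho>0$, let $\mathcal X_\nu=\{G^\nu w:\|w\|\le\varrho\}\cap\mathcal D$.*

*(i) If $x^\dagger\in\mathcal X_\nu$ satisfies (A1) and $\mu=M^{-1/(2\nu+1+1/\alpha)}$, then*
$$\mathbb E\|x_M-x^\dagger\|^2\le CM^{-2\nu/(2\nu+1+1/\alpha)}.\tag{7}$$

*(ii) Suppose that $\mathcal D$ contains a neighborhood of $0$, $J$ is a fixed positive multiple of $F'$, and the noise is $\mathcal N(0,\sigma^2I)$ given $\xi$, with $\sigma>0$. Then every estimator has worst-case mean square error over $\mathcal X_\nu$ at least a constant multiple of the rate in (7).*

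So the method is minimax optimal in order whenever (A1) holds uniformly on $\mathcal X_\nu$ in the setting of (ii). The lower bound is the usual one, cf. [5, 19].

### 2.2 Comparison with the Tikhonov solution

Let $\hat x\in\mathcal D$ be any measurable global minimizer of
$$T(x)=\sum_{k=1}^M\|F_{\xi_k}(x)-b_k\|^2+\lambda_M\|x\|^2.$$
It is enough that $T(\hat x)\le\inf_{\mathcal D}T+1$. We now take $J=F'$, write $K=F'(x^\dagger)$, and add two conditions.

- **(A4)** $F$ is continuously differentiable, with bounded derivative, from $\mathcal D$ into a separable Hilbert space $\mathcal H$ of functions of $\xi$. Point evaluations are uniformly bounded on $\mathcal H$. The operator $\Gamma$ defined by $\langle f,\Gamma f\rangle_{\mathcal H}=\|f\|_{L^2}^2$ has eigenvalues $O(j^{-\alpha})$.
- **(A5)** $\|(F'(x)-K)h\|_{L^2}\le\omega(\|x-x^\dagger\|)\,\|Kh\|_{L^2}$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

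The first is the reproducing kernel setting of statistical inverse learning [5, 19]. The second is a qualitative form of the range condition in [12].

**Theorem 2.3.** *Consider a fixed, mildly ill-posed problem satisfying (A1)–(A5). Let $x^\dagger$ be interior to $\mathcal D$, and let the noise be $\mathcal N(0,\sigma^2I)$ given $\xi$, with $\sigma>0$. As $M\to\infty$, let the deterministic parameters $\mu=\mu_M\to0$ satisfy*
$$v_M:=\frac{\mu^{-1-1/\alpha}}M\to0,\qquad\psi_G(\mu)=O(v_M).$$
*Then*
$$\frac{\|x_M-\hat x\|}{\|\hat x-x^\dagger\|}\longrightarrow0\quad\text{in probability.}$$

Here $v_M$ is the order of the variance, and the condition on $\psi_G$ excludes oversmoothing. The parameter in Corollary 2.2(i) satisfies both conditions.

This is the nonlinear counterpart of the one-epoch identity in [22]. With the model evaluations of a single Gauss–Newton step, `sTik` attains the error of the global Tikhonov minimizer with leading constant one.

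### 2.3 Connections to stochastic approximation methods

With constant $\lambda_k$, iteration (2) is the nonlinear version of the method `rrls` in [22]. This is the extended Kalman filter for a static parameter [4]. Statistical analyses of this and related recursions in finite dimension include [7, 10]. Following a regularization path online was studied for linear models in [23].

The telescoping argument in Lemma A.1 and the log-determinant potential come from online regression [2, 13, 26]. Our main observation is that (A1) lets this argument absorb all linearization errors. The loss of the iterate in the linearized problem is its true nonlinear loss, whose mean excess over the noise is $D(x_{k-1})$. The corresponding excess for $x^\dagger$ is at most $\eta^2D(x_{k-1})$. The gap between the two absorbs the term $D/t$ in (4).

### 2.4 An illustration

For linear problems, `rrls` and `sTik` agree after one epoch when they start from zero and have the same final parameter. For nonlinear problems their rates can differ.

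Fix $\eta\in(0,1)$ and $\alpha>1$. Let $X=\mathbb R\times\ell^2$, $\mathcal D=[0,1]\times\ell^2$ and $x^\dagger=(1,0)$. Let $\mathbb P(\xi=j)$ be proportional to $j^{-\alpha}$, and set
$$F_\xi(t,w)=\big(-(1-t)^{1+\eta},\,w_\xi\big),\qquad J=F'.$$
The first component is observed exactly, and the second has standard normal noise. Conditions (A1) and (A2) hold, with $\kappa=2$, while (A3) does not. Define the increasing function $r(s)=s/(s+1+1/\alpha)$.

**Proposition 2.4.** *For this problem, `sTik` with schedule (3) and a suitable $\mu$ satisfies*
$$\mathbb E\|x_M-x^\dagger\|^2\le CM^{-r(2/(1+2\eta))}.$$
*For every constant schedule $\lambda_k\equiv\lambda>0$, where $\lambda$ may depend on $M$,*
$$\mathbb E\|x_M-x^\dagger\|^2\ge cM^{-r(2/(1+3\eta))}.$$
*The constants $c,C>0$ depend only on $\eta$ and $\alpha$.*

## 3. Sampled regularization parameter selection

The parameter in Corollary 2.2 depends on $\nu$ and $\alpha$. Running the method separately for several parameters would multiply the number of model evaluations. Instead, we let all candidates share one linearization point, chosen from their sampled residuals.

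In this section we assume that, for all $x\in\mathcal D$, all $\xi$ and all $u\in\mathbb R^\ell$,
$$\|x\|\le R,\qquad\|F_\xi(x)-F_\xi(x^\dagger)\|\le2\kappa R,\qquad\mathbb E[e^{\langle u,\epsilon\rangle}\mid\xi]\le e^{\sigma^2\|u\|^2/2},\tag{8}$$
with $R,\sigma>0$. The second condition follows from the first when $J=F'$.

For $j=0,\dots,\lfloor\log_2M\rfloor$, let $x_k^j$ and $S_k^j$ be given by (2) and (3) with $\lambda=2^j$. All candidates use the same $(J_k,y_k)$.

**Linearization point.** Let $r_k^j=J_kx_{k-1}^j-y_k$ and $\beta=(2\sigma^2+36\kappa^2R^2)^{-1}$. In (1), take
$$z_{k-1}=\sum_jw_k^jx_{k-1}^j,\qquad w_k^j\propto\exp\Big(-\beta\sum_{i<k}\|r_i^j\|^2\Big),\qquad\sum_jw_k^j=1.$$

**Sampled balancing principle.** During the epoch, accumulate
$$N_j=\sum_{k=1}^M\operatorname{tr}\Big(I-\big(I+J_k(S_{k-1}^j)^{-1}J_k^*\big)^{-1}\Big),$$
and put $s_j=2^{-j}(4\sigma^2N_j+\log^2M)$. Return $x_M^{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ such that
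$$\|x_M^j-x_M^i\|^2\le8s_i\qquad\text{for all }i\le j.$$

The weights are those of exponential aggregation [15], and the last step is Lepskii's rule [16]. Sharing one derivative among several learners is an idea from [25]. The method still evaluates $F_{\xi_k}$ and $J_{\xi_k}$ once per block and stores one Gram operator. It needs upper bounds $\eta,\kappa,R,\sigma$, but it does not use $G$, $c_0$ or the smoothness of $x^\dagger$.

**Theorem 3.1.** *Assume (A1)–(A3) and (8). For all $M\ge2$,*
$$\mathbb E\|x_M^{\hat\jmath}-x^\dagger\|^2\le C\min_{1/M\le\mu\le1}\Big\{\psi_G(\mu)+\frac{\mathcal I(\mu)+\log^2M}{M\mu}\Big\},$$
*where $C$ depends only on $\eta,\kappa,R,\sigma,c_0$. For mildly ill-posed problems, the rate (7) is therefore attained whenever $x^\dagger\in\mathcal X_\nu$ and $0<\nu\le1/2$, with no logarithmic loss.*

## 4. Examples

**Weak cone conditions.** Write $e=x-x^\dagger$. Suppose only that, as in the inner-product conditions of [21],
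$$\langle F'(x)e,F(x)-F(x^\dagger)\rangle_{L^2}\ge aD(x),\qquad\|F'(x)e\|_{L^2}^2\le b^2D(x),$$
with $0<a\le b$. Expanding the square shows that $J=(a/b^2)F'$ satisfies (A1) with $\eta^2=1-a^2/b^2$. No smallness is required.

For instance, let $F_\xi(x)=\phi(\langle p_\xi,x\rangle)$ with bounded $p_\xi$, and suppose $0<\phi_-\le|\phi'|\le\phi_+$ on the relevant interval. The mean value theorem gives the two inequalities with $a=1/b=\phi_-/\phi_+$. Conditions (A2) and (A3) hold with $G$ a multiple of $\mathbb E\,p_\xi\otimes p_\xi$. This covers transmission tomography with the Beer–Lambert law $\phi(s)=e^{-s}$ on balls of any radius.

**Conditional stability.** Suppose that, for some norm $|\cdot|$, the Taylor remainder in (A1) has $L^2$ norm at most $C|e|^2$. Suppose also that $|e|\le CD(x)^{\gamma/2}$ with $\gamma>1/2$. Then the remainder is at most $C'|e|^{2-1/\gamma}D(x)^{1/2}$, cf. [9]. Hence (A1) holds when $\mathcal D$ has small $|\cdot|$-diameter, and this diameter need not shrink with $M$. Estimates of this kind for partial differential equations are discussed in [17].

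**An elliptic coefficient problem.** Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain with first Dirichlet eigenvalue $\varpi$. Let $u_q$ solve
$$-\Delta u+qu=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega.$$
Take $X=H^s(\Omega)$ with an integer $s>n/2$, and fix $0<\bar q<\varpi$. Put $q=\bar q/2+x$ and $\mathcal D=\{\|x\|\le R,\ 0\le q\le\bar q\}$. We observe $F_\xi(x)=u_q(\xi)$ at uniformly distributed points.

With Dirichlet boundary conditions, $F'(x)h=-(-\Delta+q)^{-1}(hu_q)$. The remainder in (A1) equals
$$-(-\Delta+q)^{-1}\big[(q-q^\dagger)(u_q-u_{q^\dagger})\big],$$
so (A1) holds with $\eta=\bar q/\varpi$, cf. [12].

By Schauder estimates and the maximum principle, $u_q$ is bounded in $C^2(\bar\Omega)$ and bounded away from zero, uniformly on $\mathcal D$. Multiplication by $u_q$ is thus an isomorphism of $V=H^2\cap H_0^1$, and duality gives $\|F'(x)h\|_{L^2}\asymp\|h\|_{V^*}$. Elliptic regularity bounds $F'(x):H^s\to H^{s+2}$. This gives (A2)–(A4) with $\mathcal H=H^{s+2}(\Omega)$ and $\alpha=2(s+2)/n$. Finally,
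$$(F'(x)-K)h=-(-\Delta+q)^{-1}\big[h(u_q-u_{q^\dagger})+(q-q^\dagger)Kh\big],$$
and $\|u_q-u_{q^\dagger}\|_{C^2}\le C\|e\|$. So (A5) holds with $\omega(t)=Ct$.

## 5. Conclusions

Under a cone condition, the one-epoch property of sampled Tikhonov regularization extends to nonlinear problems. It holds in order of magnitude, also with a data-driven parameter, and with leading constant one under the hypotheses of Theorem 2.3. Updating the parameter during the epoch can improve the convergence rate itself.

Our proofs use independent blocks with fresh noise, so they do not cover a permutation of an arbitrary deterministic design. Like `sTik`, the method stores a full Gram operator. Limited-memory variants, source conditions with $\nu>1/2$, and a version of Theorem 2.3 with a data-driven parameter remain open.

## Appendix A. Proofs for Section 2

Let $\mathbb E_k$ denote conditional expectation given the first $k-1$ blocks. The first two lemmas allow any linearization points $z_{k-1}\in\mathcal D$ determined by those blocks. Put
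$$e_k=x_k-x^\dagger,\qquad\delta_k=F_{\xi_k}(z_{k-1})-F_{\xi_k}(x^\dagger),\qquad\rho_k=J_k(z_{k-1}-x^\dagger)-\delta_k.$$
Then
$$y_k=J_kx^\dagger+\rho_k+\epsilon_k,\qquad\mathbb E_k\|\rho_k\|^2\le\eta^2\,\mathbb E_k\|\delta_k\|^2=\eta^2D(z_{k-1}).\tag{9}$$
Also put
$$r_k=J_kx_{k-1}-y_k,\qquad H_k=J_kS_{k-1}^{-1}J_k^*,\qquad P_k=I-(I+H_k)^{-1}.$$
The matrix $P_k$ does not depend on $\epsilon_k$, and $0\preceq P_k\preceq(\theta/16)I$.

Write $\lambda_k=\lambda_*+a_1+\dots+a_{k+1}$, where $a_{M+1}=0$ and, for $k\le M$,
$$a_k=\lambda M^{-2/3}\big(k^{2/3}-(k-1)^{2/3}\big)\le\mu(M/k)^{1/3}.$$
If $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing, then for $0<u\le1$,
$$\sum_{k=1}^Ma_k\psi(a_k/u)\le\frac{\mu\psi(\mu)}u\sum_{k=1}^M(M/k)^{2/3}\le\frac3u\lambda\psi(\mu).\tag{10}$$

**Lemma A.1.** *For every $k\le M$,*
$$\|e_k\|_{S_k}^2\le(\lambda_*+a_{k+1})\|x^\dagger\|^2+\sum_{i\le k}Z_i,$$
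*where*
$$Z_i=a_i(\|x^\dagger\|^2-\|x_{i-1}\|^2)+\|\rho_i+\epsilon_i\|^2-\|r_i\|^2+\langle r_i,P_ir_i\rangle.$$

*Proof.* Let $m_i=\Phi_i(x_i)$. Optimality on the convex set $\mathcal D$ gives
$$\Phi_i(x)\ge m_i+\|x-x_i\|_{S_i}^2\qquad(x\in\mathcal D).\tag{11}$$
Use (11) for $\Phi_{i-1}$ at $x_i$. This gives
$$m_i\ge m_{i-1}+a_{i+1}\|x_i\|^2+\min_h\big(\|h\|_{S_{i-1}}^2+\|J_ih+r_i\|^2\big).$$
The minimum equals $\langle r_i,(I+H_i)^{-1}r_i\rangle$. Since $m_0\ge a_1\|x_0\|^2$, summation yields
$$m_k\ge\sum_{i\le k}\big(a_i\|x_{i-1}\|^2+\|r_i\|^2-\langle r_i,P_ir_i\rangle\big).$$
Now apply (11) to $\Phi_k$ at $x^\dagger$ and use (9). ∎

**Lemma A.2.** $\ \mathbb E\sum_{k\le M}\operatorname{tr}P_k\le3\mathcal I(\mu)$.

*Proof.* Let $G_k=\sum_{i\le k}J_i^*J_i$, and define
$$n_k(s)=\operatorname{tr}G_k(G_k+sI)^{-1},\qquad\mathcal N(s)=\operatorname{tr}G(G+sI)^{-1}.$$
Let $(\varphi_j)$ be an orthonormal eigenbasis of $G$, and let $f(t)=t/(t+s)$. Two applications of Jensen's inequality and (A2) give
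$$\mathbb En_k(s)\le\sum_jf\big(\mathbb E\langle\varphi_j,G_k\varphi_j\rangle\big)\le\mathcal N(s/k).$$
Next, since $\log(1+g/t)=\int_t^\infty\frac g{g+s}\frac{ds}s$,
$$\operatorname{tr}P_k\le\log\det(I+H_k)=\log\frac{\det(I+G_k/\lambda_{k-1})}{\det(I+G_{k-1}/\lambda_{k-1})}=\int_{\lambda_{k-1}}^\infty\big(n_k(s)-n_{k-1}(s)\big)\frac{ds}s.$$
The sum of the right-hand sides is $\int_0^\infty n_{k(s)}(s)\,ds/s$, where
$$k(s)=\#\{1\le k\le M:\lambda_{k-1}\le s\}\le M\min\{1,(s/\lambda)^{3/2}\}.$$
Its expectation is at most
$$\int_0^\lambda\mathcal N\big(\mu\sqrt{\lambda/s}\big)\frac{ds}s+\int_\lambda^\infty\mathcal N(s/M)\frac{ds}s=2\mathcal I(\mu)+\mathcal I(\mu).\qquad∎$$

### Proof of Theorem 2.1

Here $z_{k-1}=x_{k-1}$, so $r_k=\delta_k-\epsilon_k$. By (A1) and (A2), $D(x)\le\kappa^2\|x-x^\dagger\|^2/(1-\eta)^2$. Induction with Lemma A.1 then shows that all $Z_k$ and $\|e_k\|^2$ are integrable.

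Terms linear in $\epsilon_k$ have conditional mean zero, and the terms $\|\epsilon_k\|^2$ cancel. Using (9), and (4) with $t=2a_k/\theta$, we obtain
$$\mathbb E_kZ_k\le a_k\psi(2a_k/\theta)+\Big(\frac\theta2+\eta^2-1+\frac\theta{16}\Big)D(x_{k-1})+\sigma^2\mathbb E_k\operatorname{tr}P_k.$$
The coefficient of $D(x_{k-1})$ is at most $-\theta/4$.

Let $\mathcal B$ be the right-hand side of (5), and let $\tau\le M$ be a stopping time. Multiply by $1_{\{k\le\tau\}}$, take expectations and sum. The two lemmas and (10) give
$$\mathbb E\|e_\tau\|_{S_\tau}^2+\frac\theta4\,\mathbb E\sum_{k\le\tau}D(x_{k-1})\le\mathcal B+\|x^\dagger\|^2\,\mathbb Ea_{\tau+1}.\tag{12}$$
Taking $\tau=M$ proves (5). The second assertion follows from $S_M\succeq\lambda I$. ∎

### Proof of Corollary 2.2

(i) We have $\psi_G(\mu)\le\varrho^2\mu^{2\nu}$ and
$$\mathcal I(\mu)\le\int_0^\infty\log(1+Ct^{-\alpha}/\mu)\,dt\le C'\mu^{-1/\alpha}.$$
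Insert these bounds in Theorem 2.1.

(ii) Let $n=\lceil M^{1/(2\nu\alpha+\alpha+1)}\rceil$ and $t=cn^{-\nu\alpha-1/2}$. For small $c>0$, all points $t\sum_{j=n+1}^{2n}\pm\varphi_j$ belong to $\mathcal X_\nu$.

Integrating (A2) along a segment gives $\|F(x)-F(x')\|_{L^2}^2\le C\|x-x'\|_G^2$. If two of these points differ in one sign, the Kullback–Leibler divergence between their data laws is therefore at most $CMt^2n^{-\alpha}$. This is at most $1$ for small $c$. Under this condition, Assouad's lemma [24, Theorem 2.12] bounds the minimax risk below by a constant times $nt^2=c^2n^{-2\nu\alpha}$. ∎

### Proof of Theorem 2.3

Write $v=v_M$ and $d=\mu^{-1/\alpha}=\lambda v$. Then $d\to\infty$, $\lambda\to\infty$ and $\lambda_M/\lambda\to1$. With $\psi=4\psi_G/c_0$, we have $\mathcal B=O(d)$. Let $K_k=F_{\xi_k}'(x^\dagger)$, and define
$$\mathcal S=MK^*K+\lambda_MI,\qquad e^\circ=\mathcal S^{-1}\Big(\sum_kK_k^*\epsilon_k-\lambda_Mx^\dagger\Big).$$
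Note that $c_0G\preceq K^*K\preceq G$. We show that both $x_M$ and $\hat x$ are close to $x^\dagger+e^\circ$.

*Step 1: second moments.* Let $A\succeq0$ be an operator on a separable Hilbert space, with eigenvalues $O(j^{-\alpha})$. Let $T_k$ be uniformly bounded operators into $\mathbb R^\ell$, determined by the earlier blocks and $\xi_k$. Suppose that $\mathbb E_kT_k^*T_k\preceq c_kA$ with bounded predictable $c_k$. For fixed $t\in(0,1]$, put $A_t=MA+t\lambda I$. Then
$$\mathbb E\Big\|\sum_kT_k^*\epsilon_k\Big\|_{A_t^{-1}}^2\le Ct^{-1/\alpha}d\cdot\frac1M\sum_k\mathbb Ec_k,\tag{13}$$
$$\mathbb E\Big\|A_t^{-1/2}\sum_k(T_k^*T_k-\mathbb E_kT_k^*T_k)A_t^{-1/2}\Big\|_{\rm HS}^2\le Ct^{-1-1/\alpha}v.\tag{14}$$
Both follow from the orthogonality of martingale increments and from $M\operatorname{tr}(AA_t^{-1})\le C(t\mu)^{-1/\alpha}$. For (14), we also use
$$\|A_t^{-1/2}T_k^*T_kA_t^{-1/2}\|_{\rm HS}^2\le\frac C{t\lambda}\operatorname{tr}(T_kA_t^{-1}T_k^*).$$
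Since $\|\lambda_Mx^\dagger\|_{\mathcal S^{-1}}^2\le C\lambda\psi_G(\mu)=O(d)$, (13) with $A=K^*K$ gives $\|e^\circ\|_{\mathcal S}^2=O_P(d)$.

*Step 2: the linearization errors are negligible.* By (A2) and (A3), we may take $\omega$ bounded. Put $\omega_k=\omega(\|e_{k-1}\|)$. Integrating (A5) along a segment gives
$$\|F(x^\dagger+e)-F(x^\dagger)-Ke\|_{L^2}\le\omega(\|e\|)\|Ke\|_{L^2}.\tag{15}$$
Together with (A5) and $\|Ke\|_{L^2}^2\le4D(x^\dagger+e)/c_0$, this yields
$$\mathbb E_k\|\rho_k\|^2\le C\omega_k^2D(x_{k-1}).$$

Fix $\zeta\in(0,1)$ and $r>0$. Let $\tau$ be the first $k\ge\zeta M$ with $\|e_k\|>r$, or $M$ if there is none. We have $\lambda_\tau\ge\zeta^{2/3}\lambda$ and $a_{\tau+1}\le\mu\zeta^{-1/3}$. So (12) shows that
$$\mathbb P\Big(\max_{\zeta M\le k\le M}\|e_k\|>r\Big)\le C_{\zeta,r}\,v\to0.\tag{16}$$
As $\zeta$ and $r$ are arbitrary, $M^{-1}\sum_k\mathbb E\omega_k^2\to0$.

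Let $M'=\lceil\zeta M\rceil$. The iterates $x_0,\dots,x_{M'-1}$ coincide with those for horizon $M'$ and parameter $\mu'=\mu(M/M')^{1/3}$. Theorem 2.1 for that horizon gives, for large $M$,
$$\sum_{k\le M'}\mathbb E\|\rho_k\|^2\le C\big(\zeta^{1/3}d+\zeta^{1/(3\alpha)}d+1\big).$$
For the remaining blocks, (5) gives
$$\sum_{k>M'}\mathbb E\big[\|\rho_k\|^21_{\{\|e_{k-1}\|\le r\}}\big]\le C\omega(r)^2d.$$
By (16), all these indicators equal one with probability tending to one. Letting $\zeta,r\to0$ after $M\to\infty$ proves that $\sum_k\|\rho_k\|^2=o_P(d)$.

*Step 3: expansion of $x_M$.* By (A5),
$$\pm(\mathbb E_kJ_k^*J_k-K^*K)\preceq(2\omega_k+\omega_k^2)K^*K.$$
Together with (14), this shows that $\|\mathcal S^{-1/2}S_M\mathcal S^{-1/2}-I\|=o_P(1)$.

Let $x^\dagger+\tilde e$ minimize $\Phi_M$ over all of $X$. The normal equations and (9) give
$$\tilde e-e^\circ=S_M^{-1}\Big(\sum_k(J_k-K_k)^*\epsilon_k+\sum_kJ_k^*\rho_k+(\mathcal S-S_M)e^\circ\Big).$$
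Each term in parentheses has $S_M^{-1}$-norm $o_P(\sqrt d)$:

- For the first, use (13) with $c_k=\omega_k^2$.
- For the second, use $\|\sum_kJ_k^*\rho_k\|_{S_M^{-1}}^2\le\sum_k\|\rho_k\|^2$.
- For the third, use $\|e^\circ\|_{\mathcal S}=O_P(\sqrt d)$.

Since $\mathcal S\succeq\lambda I$, we obtain $\|\tilde e-e^\circ\|^2=o_P(v)$ and $\|\tilde e\|=o_P(1)$. The constraint is thus inactive with probability tending to one, and
$$\|x_M-x^\dagger-e^\circ\|^2=o_P(v).\tag{17}$$

*Step 4: expansion of $\hat x$.* For $f\in\mathcal H$, put $|f|_t^2=M\|f\|_{L^2}^2+t\lambda\|f\|_{\mathcal H}^2$. Apply Step 1 to the point evaluations on $\mathcal H$, with $A=\Gamma$. For fixed $t$, simultaneously for all $f$,
$$\Big|\sum_k\|f(\xi_k)\|^2-M\|f\|_{L^2}^2\Big|\le o_P(1)|f|_t^2,\qquad\Big|\sum_k\langle\epsilon_k,f(\xi_k)\rangle\Big|\le Y_t|f|_t,\tag{18}$$
where $\mathbb EY_t^2\le Ct^{-1/\alpha}d$.

Take $f=F(x^\dagger+e)-F(x^\dagger)$. By (A1)–(A4),
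$$|f|_1\le C\|e\|_{\mathcal S},\qquad M\|f\|_{L^2}^2+\lambda_M\|e\|^2\ge c\|e\|_{\mathcal S}^2.$$
Expanding $T$ and using (18), we find that, uniformly on $\mathcal D$,
$$T(x^\dagger+e)-T(x^\dagger)\ge(c-o_P(1))\|e\|_{\mathcal S}^2-O_P(\sqrt d)\|e\|_{\mathcal S}.$$
Hence $\|\hat x-x^\dagger\|_{\mathcal S}^2=O_P(d)$.

Fix $b>0$ and let $\mathcal E_b=\{e:\|e\|_{\mathcal S}^2\le bd\}$. On this set $\|e\|^2\le bv\to0$, so $x^\dagger+\mathcal E_b\subset\mathcal D$ for large $M$. By (15) and (A4), the remainder $\tilde f=f-Ke$ satisfies $|\tilde f|_t^2\le(o(1)+Ct)\,bd$ on $\mathcal E_b$. Thus (18) gives, for large $M$,
$$\sum_k\|\tilde f(\xi_k)\|^2\le C(1+o_P(1))\,tbd,\qquad\Big|\sum_k\langle\epsilon_k,\tilde f(\xi_k)\rangle\Big|\le CY_t\sqrt{tbd}.$$
The last bound has mean at most $C\sqrt b\,t^{(1-1/\alpha)/2}d$. Since $\alpha>1$ and $t$ is arbitrary, both sums are $o_P(d)$ uniformly on $\mathcal E_b$.

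Applying (18) also to $Ke$, and the Cauchy–Schwarz inequality to the cross term, we get
$$T(x^\dagger+e)-T(x^\dagger)=\|e-e^\circ\|_{\mathcal S}^2-\|e^\circ\|_{\mathcal S}^2+o_P(d)\quad\text{uniformly on }\mathcal E_b.$$
For large $b$, both $\hat x-x^\dagger$ and $e^\circ$ lie in $\mathcal E_b$ with probability arbitrarily close to one. The inequality $T(\hat x)\le T(x^\dagger+e^\circ)+1$ now gives
$$\|\hat x-x^\dagger-e^\circ\|^2=o_P(v).\tag{19}$$

*Step 5: the size of $e^\circ$.* Let $n=\lceil d\rceil$, and let $U$ be spanned by the eigenvectors of $K^*K$ with indices $n+1,\dots,2n$. On $U$, both $MK^*K$ and $\mathcal S$ are comparable to $\lambda I$.

Given all $\xi_k$, the vector $e^\circ$ is Gaussian with covariance $\sigma^2\mathcal S^{-1}(\sum_kK_k^*K_k)\mathcal S^{-1}$. By (14), the compression of this covariance to $U$ is at least $(c/\lambda)I$ with probability tending to one. On that event, diagonalizing the compression shows that $\|e^\circ\|^2$ stochastically dominates $(c/\lambda)\chi_n^2$. Hence $\mathbb P(\|e^\circ\|^2\ge cv/2)\to1$. Combining this with (17) and (19) proves the theorem. ∎

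### Proof of Proposition 2.4

The two components decouple. For the first, put $u_k=1-t_k$, so that $u_0=1$ and $J_k=(1+\eta)u_{k-1}^\eta$. Its normal equation is
$$S_ku_k=\lambda_k+\frac\eta{1+\eta}\sum_{i\le k}J_i^2u_{i-1}.\tag{20}$$
By induction, $u_k\in(0,1]$, so the constraint does not alter the iterates.

*Schedule (3).* For the first component, $\psi(s)=2(2s)^{1/(1+2\eta)}$ is admissible. Indeed $1-t^2\le2u$ and $D=u^{2+2\eta}$, so (4) follows by comparing $u^{1+2\eta}$ with $2s$. Theorem 2.1 with $\sigma=0$ gives
$$S_Mu_M^2\le C\lambda\mu^{1/(1+2\eta)}+\lambda_*.$$
By (20), $u_{k-1}\ge\lambda(k/M)^{2/3}/S_M$. Thus $S_M\ge\sum_ku_{k-1}^{2\eta}\ge cM(\lambda/S_M)^{2\eta}$, which gives $S_M\ge cM\mu^{2\eta/(1+2\eta)}$. It follows that
$$u_M^2\le C\mu^{2/(1+2\eta)}+\lambda_*/\lambda.$$
Theorem 2.1 with $\psi=0$ bounds the mean square error of the second component by $C\mu^{-1-1/\alpha}/M$. Balancing the terms with $\mu\le1$ proves the upper bound.

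*Constant schedule.* Now (20) gives
$$u_k=u_{k-1}\Big(1-\frac{J_k^2}{(1+\eta)S_k}\Big).$$
By Bernoulli's inequality, $u_k^{1+\eta}\ge u_{k-1}^{1+\eta}S_{k-1}/S_k$, so $S_k\ge\lambda u_k^{-1-\eta}$. With $p=1+3\eta$, this yields $u_k\ge u_{k-1}(1-2u_{k-1}^p/\lambda)$. For $\lambda\ge4$ we deduce $u_k^{-p}\le u_{k-1}^{-p}+60/\lambda$. Therefore
$$u_M^2\ge(1+60/\mu)^{-2/p},\qquad\mu=\lambda/M.$$

Let $n_j$ count the occurrences of $\xi_k=j$. The second component has mean square error $\sum_j\mathbb E[n_j/(n_j+\lambda)^2]$, which decreases in $\lambda$. Jensen's inequality for the size-biased binomial law gives
$$\mathbb E\frac{n_j}{(n_j+\lambda)^2}\ge\frac{\mathbb En_j}{(1+\mathbb En_j+\lambda)^2}.$$
For $4\le\lambda\le M$, there are at least $\mu^{-1/\alpha}$ indices with $\mathbb En_j\asymp\lambda$. The total error is then at least
$$c\big(\mu^{2/p}+\mu^{-1-1/\alpha}/M\big)\ge c'M^{-r(2/p)}.$$
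For $\lambda<4$ the error of the second component is bounded below by a positive constant. For $\lambda>\max\{M,4\}$ the same is true of the first. ∎

## Appendix B. Proof for Section 3

Constants in this appendix depend only on $\eta,\kappa,R,\sigma,c_0$. Since $\mathcal D$ is bounded, it suffices to treat $M\ge M_0$ for such a constant $M_0$.

Define the affine map
$$q_k(x)=J_k(x-x^\dagger)-\rho_k=J_k(x-z_{k-1})+\delta_k.$$
Then $J_kx-y_k=q_k(x)-\epsilon_k$, and $\|q_k\|\le4\kappa R$ on $\mathcal D$. We use superscripts $j$, $z$ and $\dagger$ for evaluation at $x_{k-1}^j$, $z_{k-1}$ and $x^\dagger$. Thus $q_k^z=\delta_k$ and $q_k^\dagger=-\rho_k$. For each superscript, put
$$E^\bullet=\sum_k\big(\|q_k^\bullet-\epsilon_k\|^2-\|\epsilon_k\|^2\big),\qquad Q^\bullet=\sum_k\mathbb E_k\|q_k^\bullet\|^2.$$
By (9), $Q^\dagger\le\eta^2Q^z$.

### B.1 Three exponential inequalities

*Concentration.* For sufficiently small $|s|$, (8) and the boundedness of $q_k$ give
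$$\mathbb E_ke^{s(\|q_k^\bullet\|^2-2\langle\epsilon_k,q_k^\bullet\rangle)}\le\mathbb E_ke^{(s+2s^2\sigma^2)\|q_k^\bullet\|^2}\le\exp\big((s+Cs^2)\mathbb E_k\|q_k^\bullet\|^2\big).$$
The same bound holds without the noise term. Put $\zeta=\theta/10$, choose $C|s|\le\zeta$, and apply Markov's inequality to the resulting exponential supermartingales. This gives
$$|E^\bullet-Q^\bullet|\le\zeta Q^\bullet+C\log M,\qquad\sum_k\|q_k^\bullet\|^2\le2Q^\bullet+C\log M.\tag{21}$$
Each inequality here, and in (22) and (23) below, fails with probability at most $M^{-3}$.

*The noise term.* Let $g$ be an independent standard normal vector, and fix $0\preceq P\preceq I$. Conditionally on the earlier blocks and $\xi_k$,
$$\mathbb Ee^{\langle\epsilon_k,P\epsilon_k\rangle/(4\sigma^2)}=\mathbb Ee^{\langle P^{1/2}g,\epsilon_k\rangle/(\sqrt2\sigma)}\le\det(I-P/2)^{-1/2}\le e^{\operatorname{tr}P/2}.$$
Hence
$$\sum_k\langle\epsilon_k,P_k^j\epsilon_k\rangle\le2\sigma^2N_j+C\log M.\tag{22}$$

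*The weights.* Fix $k$, and let $u_j=J_k(x_{k-1}^j-z_{k-1})$. Then $\sum_jw_k^ju_j=0$ and $\|u_j\|,\|\delta_k\|\le2\kappa R$. Conditionally on the earlier blocks and $\xi_k$,
$$\mathbb Ee^{\beta(\|\delta_k-\epsilon_k\|^2-\|r_k^j\|^2)}\le e^{t_j},\qquad t_j=-2\beta\langle\delta_k,u_j\rangle-\beta(1-2\beta\sigma^2)\|u_j\|^2.$$
We have $|t_j|\le6\beta\kappa R\|u_j\|\le1$, so $e^{t_j}\le1+t_j+t_j^2$. The choice of $\beta$ then gives $\sum_jw_k^je^{t_j}\le1$.

Consequently, the average over $j$ of $\exp\big(\beta\sum_{i\le k}(\|\delta_i-\epsilon_i\|^2-\|r_i^j\|^2)\big)$ is a supermartingale in $k$ that starts at one. Markov's inequality yields
$$E^z\le E^j+C\log M\qquad\text{for all }j.\tag{23}$$

For $M\ge M_0$, all of (21)–(23) hold on an event of probability at least $1-1/M$. We work on this event.

### B.2 A bound for every candidate

By (21) and (23),
$$(1-\zeta)Q^z\le(1+\zeta)Q^j+C\log M.\tag{24}$$
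Since $(1+\zeta)^2/(1-\zeta)\le1+4\zeta$, it follows that
$$E^\dagger-E^j\le\big(\eta^2(1+4\zeta)-1+\zeta\big)Q^j+C\log M\le-\frac\theta2Q^j+C\log M.\tag{25}$$
Next, $r_k^j=q_k^j-\epsilon_k$ and $\|P_k^j\|\le\theta/16$. So (21) and (22) give
$$\sum_k\langle r_k^j,P_k^jr_k^j\rangle\le\frac\theta4Q^j+4\sigma^2N_j+C\log M.\tag{26}$$
Finally, $J_ke_{k-1}^j=q_k^j+\rho_k$. By (A3) and (24),
$$c_0\sum_k\|e_{k-1}^j\|_G^2\le2Q^j+2Q^\dagger\le6Q^j+C\log M.$$
Apply (6) with $t=24a_k^j/(c_0\theta)$, and then (10). With $\mu_j=2^j/M$, we obtain
$$\sum_ka_k^j\big(\|x^\dagger\|^2-\|x_{k-1}^j\|^2\big)\le\frac{72}{c_0\theta}2^j\psi_G(\mu_j)+\frac\theta4Q^j+C\log M.\tag{27}$$

Insert (25)–(27) in Lemma A.1 for candidate $j$. The terms in $Q^j$ cancel. For $M\ge M_0$, this leaves
$$\|x_M^j-x^\dagger\|^2\le B_j+s_j,\qquad B_j=\frac{72}{c_0\theta}\psi_G(\mu_j).\tag{28}$$

### B.3 The balancing step

We have $S_k^j\preceq S_k^{j+1}\preceq2S_k^j$. Hence $N_j/2\le N_{j+1}\le N_j$ and $s_{j+1}\le s_j\le4s_{j+1}$. The sequence $B_j$ is nondecreasing. Also $B_0\le s_0$ for $M\ge M_0$, because $\psi_G\le R^2$.

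Let $j_*$ be the largest index with $B_j\le s_j$. For $j\le j_*$ we have $s_j\ge s_{j_*}$. For $j>j_*$ we have $B_j>s_{j_*+1}\ge s_{j_*}/4$. Thus $s_{j_*}\le4\min_j(B_j+s_j)$.

By (28), $\|x_M^i-x^\dagger\|^2\le2s_i$ for all $i\le j_*$. So $j_*$ passes the balancing test, and $\hat\jmath\ge j_*$. The test for $\hat\jmath$ at $i=j_*$ then gives
$$\|x_M^{\hat\jmath}-x^\dagger\|^2\le\big(\sqrt{8s_{j_*}}+\sqrt{2s_{j_*}}\big)^2\le72\min_j(B_j+s_j).$$

The complementary event contributes at most $4R^2/M$ to the mean square error. Lemma A.2 gives $\mathbb EN_j\le3\mathcal I(\mu_j)$. Every $\mu\in[1/M,1]$ has a grid point $\mu_j\in(\mu/2,\mu]$, and $\mathcal I(\mu/2)\le2\mathcal I(\mu)$. This proves the bound in Theorem 3.1. The rate (7) follows by taking $\mu$ as in Corollary 2.2, for which $\log^2M=o(\mu^{-1/\alpha})$. ∎
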